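# Rollback Complexity of Propositional Stream Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-monotonic stream reasoner has to withdraw conclusions when new data arrive. Fixed point semantics tells us which answer streams are justified, but not how much work it takes to keep one up to date. We determine this cost for all propositional stream logic programs whose rules are in force at every time point. We measure it by *rollback*, the number of time points that must be erased from the end of the current answer stream and written again. For every fixed program, the optimal worst-case total rollback on data streams of length $n$ is either $O(n)$ or $\Theta(n^{1+1/k})$ for an integer $k\ge1$. Every $k$ occurs. Both $k$ and an online engine attaining the bound are computable from the program, and the lower bound holds even if the whole data stream is known in advance. The classification extends to all regular input–output specifications. For *local* programs, which essentially have finite windows, atomic heads, no positive recursion through the future and no empty data points, it also governs the number of changed conclusions and the time needed to maintain an explicit answer stream.

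## 1. Introduction

Stream reasoning is concerned with drawing conclusions from data that keep arriving. The rule-based framework LARS (Beck et al., 2018) extends answer set programming by windows and temporal modalities. Antić (2020) gave a variant of LARS a constructive semantics, in which answer streams are least fixed points of an operator in the style of Fitting (2002) and hence contain no circular justifications. Both semantics describe the answers for a given data stream. An engine, however, sees one time point after another, and negation-as-failure can force it to take back what it has concluded. Systems such as Ticker (Beck et al., 2017) and Laser (Bazoobandi et al., 2017) therefore update their answers incrementally. How cheap can such updates be made for a given program?

Computing answer streams quickly does not settle this question. A program may have many answer streams, and a good choice now can save a large revision later. We charge an engine for its *rollback*: if the earliest conclusion it changes lies $d$ time points back, it pays $d$. Starting afresh at every step has total rollback $O(n^2)$, whereas revising each time point a bounded number of times has total rollback $O(n)$.

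We determine everything that can happen in between. To every propositional program, with rules evaluated at all time points, we assign a computable *rank* $k\in\{1,2,\ldots,\infty\}$. Our Main Theorem 4.6 shows that the optimal worst-case rollback is $\Theta(n^{1+1/k})$ for finite $k$ and $O(n)$ for $k=\infty$. In particular, no program has optimal rollback $\Theta(n\log n)$ or $\Theta(n^{5/3})$. The upper bound is attained by a deterministic online engine whose running time obeys the same bound. The lower bound holds on a fixed data stream for every sequence of answers, so neither randomization nor foresight can improve it. The rank is the number of rounds needed to win a finite game, and the proof uses only that answer streams form a regular relation.

The closest earlier work treats outputs that are irrevocable, or revisions that are not counted. In synthesis (Büchi and Landweber, 1969), outputs are final. The same holds in delay games (Holtmann et al., 2012; Klein and Zimmermann, 2016), from which we borrow the idea of abstracting blocks of input by their transition behavior while the output stays one block behind. Ronca et al. (2018) study when answers to temporal Datalog queries become definitive. Outputs that may be erased appear in the games of Duparc (2001), and Cagnard and Simonnet (2007) study $\omega$-rational functions that are limits of continuous ones. Our rebuilding schedule adapts the static-to-dynamic transformations of Bentley and Saxe (1980). A hierarchy with exponents $1/k$ is also known for distributed algorithms on trees (Chang and Pettie, 2019). We know of no earlier classification of the cost of maintaining a solution to a regular specification.

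Section 2 fixes the semantics of programs and the cost of engines. Section 3 introduces the game. Section 4 contains the lower bound, the engines and the main theorem, and shows that deciding whether linear rollback is possible is PSPACE-complete for total specifications given by deterministic automata. Section 5 realizes every rank by a local program and shows that, for such programs, counting only the changed conclusions gives the same classification.

## 2. Stream Logic Programs

For a word $u$, we write $u[i,j]$ for its factor from time point $i$ to time point $j$. We use freely that a language of finite words is regular if, and only if, it is definable in monadic second-order logic (MSO), and that both translations are effective (Büchi, 1960).

### 2.1. Streams and Windows

We follow Antić (2020), with empty background data. Let $\Sigma$ be a finite set of atoms. *Formulas* are built from atoms and $\top$ by the Boolean connectives and the operators $\Diamond$, $\Box$, $@_t$ and $\boxplus_{[\ell,r]}$, where $t\geq1$ and $\ell,r\in\mathbb N\cup\{\infty\}$.

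A *stream* is a sequence $\mathbf I=I_1I_2\ldots$ of subsets of $\Sigma$. Inclusion and union of streams are pointwise. The *support* $\operatorname{supp}\mathbf I$ is the least interval containing all $t$ with $I_t\ne\emptyset$. The *window* $\mathbf I[\ell,r;t]$ is obtained by emptying all time points outside $[t-\ell,t+r]$. Satisfaction has the usual Boolean clauses, together with:

1. $\mathbf I,t\models a$ if $a\in I_t$;
2. $\mathbf I,t\models\Diamond\alpha$ (resp., $\Box\alpha$) if $\mathbf I,t'\models\alpha$ for some (resp., all) $t'\in\operatorname{supp}\mathbf I$;
3. $\mathbf I,t\models @_{t'}\alpha$ if $\mathbf I,t'\models\alpha$;
4. $\mathbf I,t\models\boxplus_{[\ell,r]}\alpha$ if $\mathbf I[\ell,r;t],t\models\alpha$.

### 2.2. Syntax and Semantics

A *program* $\mathcal P$ is a finite set of rules
$$\alpha\leftarrow\beta_1,\ldots,\beta_i,\sim\!\beta_{i+1},\ldots,\sim\!\beta_j,$$
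where the head $\alpha$ is built from atoms by $\wedge,\Box,@,\boxplus$. The body is read as a conjunction, with $\neg$ in place of $\sim$. Heads are evaluated by the operator $\mathrm M$, where $\{a\}_t$ is the stream containing only $a$ at $t$:
$$\mathrm M_{\mathbf J,t}(a)=\{a\}_t,\qquad \mathrm M_{\mathbf J,t}(\alpha\wedge\beta)=\mathrm M_{\mathbf J,t}(\alpha)\cup\mathrm M_{\mathbf J,t}(\beta),\qquad \mathrm M_{\mathbf J,t}(@_{t'}\alpha)=\mathrm M_{\mathbf J,t'}(\alpha),$$
$$\mathrm M_{\mathbf J,t}(\Box\alpha)=\bigcup_{t'\in\operatorname{supp}\mathbf J}\mathrm M_{\mathbf J,t'}(\alpha),\qquad \mathrm M_{\mathbf J,t}(\boxplus_{[\ell,r]}\alpha)=\mathrm M_{\mathbf J[\ell,r;t],t}(\alpha).$$
The *model operator* is $\mathrm{MM}_{\mathbf J,t}(\alpha)=\mathrm M_{\mathrm M_{\mathbf J,t}(\alpha),t}(\alpha)$.

A *data stream* of length $n$ is a word $\mathbf D=D_1\ldots D_n$ over a fixed alphabet $A\subseteq2^\Sigma$, continued by empty sets. For $\mathbf J\subseteq\mathbf I$, a rule *fires* at $t$ on $[\mathbf J,\mathbf I]$ if its body holds at $t$ in every $\mathbf K$ with $\mathbf J\subseteq\mathbf K\subseteq\mathbf I$. Let $H_t$ be the conjunction of the heads of these rules. The *Fitting operator* is
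$$\Phi(\mathbf J,\mathbf I)=\mathbf D\cup\bigcup_{t=1}^n\mathrm{MM}_{\mathbf J,t}(H_t),$$
where an empty conjunction contributes nothing. It is monotone in $\mathbf J$.

**Definition 2.1.** A stream $\mathbf I$ with support in $[1,n]$ is an *answer stream* for $\mathbf D$ if $\Phi(\mathbf I,\mathbf I)\subseteq\mathbf I$ and no $\mathbf J\subsetneq\mathbf I$ satisfies $\Phi(\mathbf J,\mathbf I)\subseteq\mathbf J$.

Equivalently, $\mathbf I$ is the least fixed point of $\Phi(\,.\,,\mathbf I)$. Antić evaluates the rules at a single time point $t_0$, whereas we evaluate them at all of $1,\ldots,n$. His operator is recovered by prefixing every head and body formula with $@_{t_0}$.

**Proposition 2.2.** *The pairs $(\mathbf D,\mathbf I)$ such that $\mathbf I$ is an answer stream for $\mathbf D$ form a regular language over $A\times2^\Sigma$, which is computable from $\mathcal P$.*

*Proof.* Only finitely many words are shorter than the largest time constant in $\mathcal P$, and these can be checked directly. On the others, all time points that matter lie in $[1,n]$.

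Nested windows restrict a stream to a possibly empty interval $W$, and the support of the restriction is first-order definable from the stream and the endpoints of $W$. By induction on $\alpha$, satisfaction of $\alpha$ at $t$ in the restriction is first-order definable. So is membership of an atom in $\mathrm M_{\mathbf J,t}(\alpha)$, and hence in $\mathrm{MM}_{\mathbf J,t}(\alpha)$. Firing requires a quantifier over $\mathbf K$, and there are finitely many possibilities for $H_t$. Thus $\Phi(\mathbf J,\mathbf I)\subseteq\mathbf J$ is MSO-definable, and so is Definition 2.1. ∎

### 2.3. Engines

A *specification* over finite alphabets $A$ and $B$ is a regular language $S\subseteq(A\times B)^*$ containing the empty word. We write its members as pairs $(u,v)$ with $|u|=|v|$ and call $v$ an *answer* for $u$. A word is *consistent* if it has an answer, and $S$ is *total* if all words are consistent. By Proposition 2.2, every program defines a specification, once the empty word is added. Auxiliary atoms may be hidden by projection.

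**Definition 2.3.** A *history* on $x\in A^*$ assigns an answer to every consistent prefix of $x$. Let $v$ and $v'$ be consecutive answers in a history, and let $i$ be the length of their longest common prefix. The step from $v$ to $v'$ *erases* the time points $i+1,\ldots,|v|$. Its *rollback* is $|v|-i$, and its *recourse* is the number of time points in $[1,|v|]$ at which $v$ and $v'$ differ. The rollback and recourse of a history are the sums over its steps.

An *engine* is a function $E$ assigning an answer to every consistent word. It induces a history on every word, and it cannot see future data. We call $E$ *finite-state* if its graph is regular. Running times refer to a unit-cost RAM that reads the data letter by letter and keeps the current answer in an array. Constants may depend on $S$.

The following will be our running example.

**Example 2.4.** Let $k\ge1$ and $A=\{0,\ldots,k\}$. In the specification $S_k$, an answer for $u$ divides $u$ into at most $k$ nonempty blocks. It labels every time point with $(i,c)$, where $i$ is the number of its block and $c$ is the last letter of that block. One may think of dividing a log into episodes, each annotated with its outcome.

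With one block, the data $0101\ldots$ force every step to erase everything. More blocks allow cheaper engines. Let $E_1$ use a single block. For $j\geq2$, let $E_j$ merge everything into one block at each time $m^j$, and run $E_{j-1}$ on the newly arriving letters until time $(m+1)^j$, numbering its blocks from 2. Up to time $n$ there are $O(n^{1/j})$ such phases, each of length $O(n^{(j-1)/j})$. By induction, each phase has rollback $O(n)$. So $E_k$ has rollback $O(n^{1+1/k})$.

**Remark 2.5.** It suffices to study total specifications. Let $S'$ extend $S$ by allowing every answer for inconsistent words. A history for $S'$ restricts to a history for $S$, and no time point is erased more often. Conversely, a history for $S$ extends to one for $S'$ by padding the latest answer with a default letter. On a word of length $n$, this adds at most $n$ to the rollback.

## 3. The Anchor Game

An engine saves work by fixing a prefix of its answer for a while. All that matters about this prefix is the automaton state it leads to, which we call an *anchor*. In this section we describe how anchors can be attacked.

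> Throughout Sections 3 and 4, unless stated otherwise, $S$ is a total specification. It is recognized by a complete deterministic automaton with a set $Q$ of $N$ states, initial state $q_0$ and accepting states $F$.

### 3.1. Transition Matrices

For $u\in A^*$, let $h(u)$ be the Boolean $Q\times Q$ matrix whose entry $(p,q)$ is 1 if some pair $(u,v)$ leads from $p$ to $q$. We call $h(u)$ the *value* of $u$. The values form a finite monoid $\mathcal M$, and $h$ is a morphism. For $X\subseteq Q$ and $g\in\mathcal M$, let $X\cdot g$ be the set of $g$-successors of states in $X$. We write $p\cdot g$ for $\{p\}\cdot g$.

By an *idempotent* we always mean a value $e$ of a nonempty word with $ee=e$. We use the *stability* of finite monoids (see Pin, 1986): if $f\in\mathcal Mx\mathcal M$, then $x\in\mathcal Mf$ implies $f\in\mathcal Mx$, and $x\in f\mathcal M$ implies $f\in x\mathcal M$.

For an idempotent $e$, put
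$$V_e=\{g\in\mathcal M\mid egg'=e\text{ for some }g'\in\mathcal M\}.$$
A word is *$e$-safe* if its value lies in $V_e$. Thus the effect of appending an $e$-safe word to a word of value $e$ can be undone by appending more letters. For idempotents $e$ and $f$, the definition immediately gives
$$gg'\in V_e\ \Longrightarrow\ g\in V_e,\qquad\qquad sf\in V_e\text{ and }g\in V_f\ \Longrightarrow\ sfg\in V_e.\tag{1}$$

We call a state $p$ *$f$-recurrent* if $p\in p\cdot f$.

**Lemma 3.1.** *Let $f$ be an idempotent and $q\in Y\cdot f$. There is an $f$-recurrent $p\in Y\cdot f$ with $q\in p\cdot f$, and then $q\cdot f\subseteq p\cdot f$.*

*Proof.* Since $f=f^{N+2}$, the graph of $f$ contains a path with $N+2$ edges from $Y$ to $q$. Some state $p$ occurs twice among its $N+1$ inner vertices. As all positive powers of $f$ equal $f$, this state has the required properties. ∎

### 3.2. Positions and Ranks

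A position $(X,V)$ records the states $X$ available to the engine and the values $V$ of the continuations available to the data.

**Definition 3.2.** The *positions* are the *initial position* $(\{q_0\},\mathcal M)$ and the pairs
$$\langle p,e\rangle=(p\cdot e,\,V_e),$$
where $e$ is an idempotent and $p$ is $e$-recurrent.

1. A position $(X,V)$ is *lost* if $X\cdot g\cap F=\emptyset$ for some $g\in V$.
2. A *move* at $(X,V)$ is a pair $(s,f)$, where $s\in\mathcal M$, $f$ is an idempotent and $sf\in V$.
3. A *reply* to this move is a position $\langle p,f\rangle$ with $p\in X\cdot sf$.

The lost positions have *rank* 0. A position has rank at most $j+1$ if it is lost or has a move all of whose replies have rank at most $j$. Its rank is the least such bound, and $\infty$ if there is none. The *rank of $S$* is the rank of the initial position.

There are finitely many positions, so ranks are computable. Since $S$ is total, its rank is at least 1. At a position of rank at least $j\ge2$, every move has a reply of rank at least $j-1$. At a position of rank $\infty$, every move has a reply of rank $\infty$.

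**Example 3.3.** We show that $S_k$ has rank at most $k$. Apart from the initial state and a rejecting sink, its automaton has states $(i,c,b)$. Here $(i,c)$ is the current label, and the bit $b$ says whether the last data letter was $c$. The state is accepting if $b$ is true, and only then can a new block be opened.

For nonempty $C\subseteq A$, choose an idempotent $f_C$ in the minimal ideal of the semigroup $h(C^+)$. By stability, all words over $C$ are $f_C$-safe. The first move is $(1,f_A)$.

Consider a position $\langle p,f_C\rangle$ that is not lost, with $p=(i,c,b)$. Then $c\in C$. Otherwise recurrence would make $b$ false, and no word over $C$ could lead from $p$ to acceptance. Moreover, if $|C|\geq2$ then $i<k$, since otherwise a word ending in a letter of $C\setminus\{c\}$ could not be accepted. We continue with the move $(1,f_{C\setminus\{c\}})$. A reply that is not lost has a label letter different from $c$, and hence a larger block number.

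After $j$ moves, a position that is not lost therefore has $i\ge j$ and $|C|=k+2-j$. For $j=k$ this is impossible.

## 4. Rollback

We now show that the rank determines the optimal rollback. We first turn moves into hard data streams, and then turn replies into engines.

### 4.1. Hard Data Streams

The *state at time point $i$* of an answer $v$ for $u$ is the state reached from $q_0$ on $(u[1,i],v[1,i])$.

**Proposition 4.1.** *Let $(X,V)$ be a position of rank at most $j<\infty$. There are words $z_1,z_2,\ldots$ with $h(z_m)\in V$ and $|z_m|=O(m^j)$ that have the following property. Let $u$ be any word, and consider a history on $uz_m$ in which all answers from time $|u|$ on have their state at time point $|u|$ in $X$. Then the steps after time $|u|$ have total rollback at least $m^{j+1}$.*

*Proof.* If the position is lost, take for all $z_m$ one word whose value $g\in V$ satisfies $X\cdot g\cap F=\emptyset$. Then no such history exists. This covers $j=0$.

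Otherwise, choose a move $(s,f)$ whose replies $\langle p_1,f\rangle,\ldots,\langle p_d,f\rangle$ all have rank at most $j-1$. Let $z_m^1,\ldots,z_m^d$ be the words given for them by the induction hypothesis. Each is $f$-safe, so there is a word $y_m^i$ of length at most $|\mathcal M|$ with $f\,h(z_m^iy_m^i)=f$. Fix words $w_s$ and $w_f$ with values $s$ and $f$, where $w_f$ is nonempty, and put
$$c=z_m^1y_m^1\cdots z_m^dy_m^d,\qquad z_m=w_s\,w_f\,(w_f)^{m^j}\,c^{\,m}.$$
Then $h(z_m)=sf\in V$ and $|z_m|=O(m^j)$.

Take a history as in the statement, and let $b=|uw_sw_f|$. It suffices to show that the steps reading any one copy of $c$ have rollback at least $m^j$. If one of these steps erases time point $b$, this is clear, because at least $m^j$ letters follow $b$.

Otherwise, the state $q$ at time point $b$ is constant while this copy is read, and $q\in X\cdot sf$. By Lemma 3.1, some $i$ satisfies $q\cdot f\subseteq p_i\cdot f$. Let $u'$ be the prefix of the data that ends just before $z_m^i$ in this copy. The factor $u'[b+1,|u'|]$ has value $f$. Hence all answers from time $|u'|$ to time $|u'z^i_m|$ have their state at time point $|u'|$ in $p_i\cdot f$. By the induction hypothesis, the steps reading $z_m^i$ have rollback at least $m^j$. ∎

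The word $z_m$ attacks all replies in turn. This is why it does not depend on the engine.

### 4.2. Optimal Engines

To use its replies, an engine has to recognize a move in the data. It can do so after a bounded number of wrong attempts, by the following pumping argument.

**Lemma 4.2.** *Let $L$ be recognized by a deterministic automaton with $C$ states. Either every word has at most $C$ prefixes in $L$, or there are words $x$ and $y\ne\varepsilon$ with $xy^*\subseteq L$.*

*Proof.* Among $C+1$ prefixes in $L$, two lead to the same state. Call them $x$ and $xy$. ∎

A *guess* for a word $y$ is a factorization $y=y_0y_1y_2y_3$ such that $y_1$ and $y_2$ are nonempty and have the same idempotent value $f$, and $y_3$ is $f$-safe. We identify a guess with its three cut points. Guesses are ordered by the last cut point, with ties broken lexicographically. A nonempty word is an *event* if it has no guess, or if its least guess is not the least guess of the word obtained by deleting its last letter.

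**Lemma 4.3.** *Along every infinite word, the least guess eventually exists and is constant. Moreover, the events form a regular language, and there is a constant $C$ such that every word has at most $C$ prefixes that are events.*

*Proof.* By Ramsey's theorem, an infinite word factorizes as $y_0y_1y_2\ldots$ with $y_1,y_2,\ldots$ nonempty and of the same idempotent value $f$. All prefixes of $y_3y_4\ldots$ are $f$-safe, so some triple of cut points is a guess forever. Only finitely many triples precede it. By (1), a triple that ceases to be a guess never becomes one again. This proves the first assertion.

The set of events is MSO-definable. By the first assertion, no infinite word has infinitely many prefixes that are events. Lemma 4.2 now gives $C$. ∎

For the induction we need engines that start at an anchor. A *task* for the position $\langle p,e\rangle$ is given by a word $w$ of value $e$. The engine reads an $e$-safe word $z$ letter by letter. For the current $z$, including $z=\varepsilon$, it must hold a word $v$ such that $(wz,v)$ leads from $p$ to $F$. The task for the initial position has $p=q_0$, $w=\varepsilon$ and arbitrary $z$.

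If the position is not lost, such a $v$ always exists. It can be found in time $O(|wz|)$ by computing the reachable states forward and choosing a path backward.

**Proposition 4.4.** *Let $1\le j<\infty$. Every task for a position of rank at least $j$ has an engine with total rollback and running time $O(\tau^{1+1/j})$, where $\tau=|wz|$. The constant does not depend on $w$.*

*Proof.* For $j=1$, recompute the answer at every step.

Let $j\ge2$, and let the position be $(X,V)$. Phase $m\geq0$ consists of the times with $m^j<|z|\le(m+1)^j$. During this phase write $z=z'y$, where $|z'|=m^j$. The engine recognizes events of $y$ with a finite automaton and acts as follows.

1. If $y$ has no guess, it recomputes an arbitrary answer.
2. Suppose $y$ is an event with least guess $y_0y_1y_2y_3$, and let $f=h(y_1)$. By (1), the pair $(h(z'y_0),f)$ is a move. Choose a reply $\langle p',f\rangle$ of rank at least $j-1$. Since $X=p\cdot h(w)$, some output on $wz'y_0y_1$ leads from $p$ to $p'$. The engine writes such an output. It then starts the engine given by the induction hypothesis for the task $y_2$ at $\langle p',f\rangle$, runs it on $y_3$, and appends its answer.
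3. If $y$ is not an event, its least guess is unchanged. The engine passes the new letter to the running subengine, whose input is still $f$-safe.

The first time of a phase falls under case 1, so these cases are exhaustive and always produce an answer.

There are $O(\tau^{1/j})$ phases, each of length $\Delta=O(\tau^{(j-1)/j})$. By Lemma 4.3, each contains at most $C$ events. An event causes rollback at most $\tau$. Apart from the work of the subengine, it takes time $O(\tau)$; the least guess is MSO-definable and can thus be found by a forward and a backward pass. Each subengine has total rollback and time
$$O\bigl(\Delta^{1+1/(j-1)}\bigr)=O(\tau).$$
So every phase costs $O(\tau)$, and the claim follows. ∎

Letting $j$ grow in Proposition 4.4 does not give a linear bound, so infinite rank needs a separate construction.

**Proposition 4.5.** *If $S$ has rank $\infty$, it has a finite-state engine that erases every time point at most a constant number of times and runs in total time $O(n)$.*

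*Proof.* For every position of rank $\infty$ and every move at it, fix a reply of rank $\infty$. Given $u$, we define cut points $a_i\le b_i$, states $p_i$ and positions $\pi_i$. We start with $a_0=b_0=0$, $p_0=q_0$ and the initial position.

Suppose that $u[b_i+1,|u|]$ has a least guess $y_0y_1y_2y_3$, with idempotent $f$. Let $a_{i+1}$ and $b_{i+1}$ be the ends of $y_1$ and $y_2$, and let $\pi_{i+1}=\langle p_{i+1},f\rangle$ be the fixed reply to $(h(y_0),f)$ at $\pi_i$. This pair is a move because the value of $u[b_i+1,|u|]$ lies in the second component of $\pi_i$. The latter is trivial for $i=0$ and is part of the preceding guess for $i>0$. On the time points $a_i+1,\ldots,a_{i+1}$, output the lexicographically least word leading from $p_i$ to $p_{i+1}$.

If there is no guess, finish with the lexicographically least word on $a_i+1,\ldots,|u|$ leading from $p_i$ to $F$. It exists because $\pi_i$ is not lost. This defines $E(u)$.

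The engine $E$ is finite-state. Indeed, an MSO formula can quantify over the cut points, label them with the finitely many states and positions, and check the definition between consecutive cut points.

Along an infinite word, Lemma 4.3 shows by induction on $i$ that $a_i$, $b_i$ and $p_i$ are eventually defined and constant. Since $a_i\to\infty$, every time point is erased only finitely often. Let $L$ consist of the words with exactly one marked time point such that the last step of $E$ erases the marked point. This language is regular, and no infinite word has infinitely many prefixes in it. By Lemma 4.2, the number of erasures of any time point is bounded by a constant.

It remains to bound the time. For each state of an automaton for $L$, maintain the least time point whose marking leads to that state. This takes constant time per letter and identifies the first erased time point. As $E$ is finite-state, its output at a time point is determined by the data letter there and by the images of the preceding and following data under a fixed morphism to a finite monoid. We store the images of all prefixes, and compute the new output and the erased ones from right to left. A step with rollback $d$ then takes time $O(d+1)$. ∎

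We can now state the main result. The rank of a specification that is not total is defined as the rank of its extension from Remark 2.5.

**Theorem 4.6.** *Let $S$ be any specification, for instance that of a stream logic program. Its rank $k$, and an engine as in 1 or 2 below, are computable.*

1. *If $k=\infty$, there is a finite-state engine with rollback and running time $O(n)$ on words of length $n$. It erases every time point at most a constant number of times.*
2. *If $k<\infty$, there is an engine with rollback and running time $O(n^{1+1/k})$. Conversely, there is $c>0$ such that, for all sufficiently large $n$, some word of length $n$ has only histories of rollback at least $c\,n^{1+1/k}$.*

*Proof.* By Remark 2.5 we may assume that $S$ is total. The engines are those of Propositions 4.4 and 4.5 for the initial position, and their construction is effective.

For the lower bound, apply Proposition 4.1 to the initial position with $u=\varepsilon$. Its hypothesis then holds for every history. We obtain a constant $C$ and words of length at most $Cm^k$ on which every history has rollback at least $m^{k+1}$. Take $m=\lfloor(n/C)^{1/k}\rfloor$ and extend the word arbitrarily to length $n$. ∎

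In particular, the rank does not depend on the chosen automaton.

**Example 4.7.** By Example 3.3, $S_k$ has rank at most $k$. By Example 2.4 and Theorem 4.6, its rank cannot be smaller. So it has rank exactly $k$, and the engine $E_k$ is optimal up to a constant factor.

The engines of Proposition 4.4 count time. Some such departure from finite-state behavior is necessary.

**Corollary 4.8.** *If $S$ has finite rank, every finite-state engine has worst-case rollback $\Omega(n^2)$.*

*Proof.* Apply Lemma 4.2 to the language $L$ of marked words defined in the proof of Proposition 4.5. Its first alternative would give linear rollback, contrary to Theorem 4.6. In the second, a time point of $x$ is erased at the end of every $xy^i$. For $i\geq1$, this step has rollback at least $i$. ∎

### 4.3. Computing the Rank

For idempotents, write $e\le_{\mathcal J}f$ if $e\in\mathcal Mf\mathcal M$, and $e<_{\mathcal J}f$ if in addition $f\not\le_{\mathcal J}e$. Every move $(s,f)$ at $\langle p,e\rangle$ satisfies $e\le_{\mathcal J}f$. Only strict moves are of any use.

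**Lemma 4.9.** *If $(s,f)$ is a move at $\langle p,e\rangle$ and $f\le_{\mathcal J}e$, then some reply has rank at least that of $\langle p,e\rangle$.*

*Proof.* Put $x=esf$, and choose $g$ with $xg=e$. Then $f\in\mathcal Mx\mathcal M$ and $x\in\mathcal Mf$, so stability gives $f=g'x$ for some $g'$. With $y=fge$, and using $ex=x=xf$, we obtain
$$xy=xge=e,\qquad yx=fgx=g'xgx=g'x=f.$$
Since $p\in p\cdot xy$, there is $p'\in p\cdot x$ with $p\in p'\cdot y$. Hence
$$p\cdot x\subseteq p'\cdot yx=p'\cdot f\subseteq p\cdot xf=p\cdot x.$$
So $p'$ is $f$-recurrent, $\langle p',f\rangle$ is a reply, and $p'\cdot f=(p\cdot e)\cdot sf$.

By (1), if this reply is lost then so is $\langle p,e\rangle$. Likewise, every move $(s',f')$ at the reply gives a move $(sfs',f')$ at $\langle p,e\rangle$ with the same replies. Thus the rank of $\langle p,e\rangle$ is at most that of $\langle p',f\rangle$. ∎

**Theorem 4.10.** *For a total specification given by a deterministic automaton with $N$ states, the rank is either $\infty$ or at most $(N^2+N+2)/2$, and it is computable in polynomial space. Deciding whether it is $\infty$ is PSPACE-complete.*

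*Proof.* Let the rank be $k<\infty$. Repeatedly choose a move witnessing the rank and a reply of largest rank. The rank drops by exactly one each time. By Lemma 4.9, the idempotents chosen satisfy $e_1<_{\mathcal J}\cdots<_{\mathcal J}e_k$. In a monoid of Boolean $N\times N$ matrices, such a chain has at most $(N^2+N+2)/2$ members (Jecker, 2021, Section 1.3 and Theorem 2).

Whether a position has rank at most $j$ can be decided by a recursion of depth $j$ that cycles through moves and replies. Membership of a matrix in $h(A^*)$, $h(A^+)$ or $V_e$ reduces to reachability in a graph whose vertices are matrices, and is decidable in polynomial space. Polynomial depth suffices by the first paragraph.

For hardness, we reduce from universality of a nondeterministic finite automaton $\mathcal N$. Add a new data letter $\#$. Allow the following answers for $u$, where $0$, $1$ and $\star$ are new symbols:

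1. the word $c^{|u|}$, where $c=|u|\bmod2$;
2. the word $\star^{|u|}$, if $u$ contains no $\#$;
3. if $u=u'\#u''$ and $u'$ contains no $\#$, the transitions of an accepting run of $\mathcal N$ on $u'$, followed by $\star$'s.

This specification is total and has a deterministic automaton of polynomial size. If $\mathcal N$ is universal, one rollback at the first $\#$ suffices, so the rank is $\infty$. If $\mathcal N$ rejects $u'$, then along $u'\#\#\ldots$ every step after the first $\#$ erases everything, so the rank is 1. ∎

## 5. Local Programs

Rollback charges for all time points from the first change on, including those that keep their value. In this section we show that for a natural class of programs this makes no difference to the classification.

**Definition 5.1.** A specification is *$d$-local*, for $d\geq1$, if the following holds. Whenever $w$ is an answer for $u$, $v$ is an answer for $uu'$, and they agree on $d$ consecutive time points ending at $i\le|u|$, the word $w[1,i]\,v[i+1,|v|]$ is an answer for $uu'$.

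**Lemma 5.2.** *Let $S$ be $d$-local. If a word of length $n$ has a history with recourse $R$, it has one with rollback at most $d(R+n)$.*

*Proof.* We follow the given history and maintain an answer $w$ of our own, starting from $\varepsilon$. Suppose the given history moves to $v$. Let $i\le|w|$ be the last time point at which $d$ consecutive agreements of $w$ and $v$ end, or $i=0$ if there is none. Replace $w$ by $w[1,i]\,v[i+1,|v|]$, which is an answer.

Let $\delta$ be the number of disagreements of $w$ and $v$ in $[i+1,|w|]$. Any $d$ consecutive time points of this interval contain one of them, so our rollback is at most $d(\delta+1)$. The number of disagreements between the two histories increases by at most the recourse of the given step, and then decreases by $\delta$. Hence the numbers $\delta$ sum to at most $R$, and there are at most $n$ steps. ∎

An occurrence of an atom in a body is *positive* if it lies under an even number of negations. Here we count $\sim$ as a negation and read $\alpha\to\beta$ as $\neg\alpha\vee\beta$.

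**Definition 5.3.** A program, together with its data alphabet, is *local* if:

1. all data letters are nonempty;
2. apart from facts $@_1a\leftarrow\top$, all heads are atoms and $@$ does not occur;
3. all windows are finite, and every $\Diamond$ and $\Box$ lies in the scope of a window;
4. there is a map $\lambda:\Sigma\to\mathbb N$ such that $\lambda(b)\le\lambda(a)$ for every positive occurrence of $b$ in the body of a rule with head $a$. The inequality must be strict if this occurrence lies in the scope of a window $\boxplus_{[\ell,r]}$ with $r>0$.

Condition 4 permits positive recursion through the present and the past, and arbitrary recursion through negation. The next proof adapts the argument of Fages (1994) for tight programs.

**Proposition 5.4.** *The specification of a local program is $d$-local for some $d$.*

*Proof.* We count the facts at time point 1 as part of $\mathbf D$. Let $\rho\ge1$ bound all window parameters. All streams on $[1,n]$ that contain $\mathbf D$ have the same support in every window. On such streams, a body is therefore monotone in its positive occurrences and antitone in the others. Its truth at $t$ depends only on the time points within distance $\rho$ of $t$.

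A *cell* consists of all pairs $(a,t)$ with given values of $\lambda(a)$ and $t$. Order the cells first by $\lambda(a)$ and then by $t$.

Suppose that $\Phi(\mathbf I,\mathbf I)\subseteq\mathbf I$ and $\Phi(\mathbf J,\mathbf I)\subseteq\mathbf J\subsetneq\mathbf I$. Let $C$ be the first cell on which $\mathbf J$ and $\mathbf I$ differ, and let $\mathbf J'$ agree with $\mathbf J$ on $C$ and with $\mathbf I$ elsewhere. We claim that $\Phi(\mathbf J',\mathbf I)\subseteq\mathbf J'$. Outside $C$ this follows from monotonicity, and $\mathbf D\subseteq\mathbf J\subseteq\mathbf J'$.

So let $(a,t)\in C$, and let a rule with head $a$ fire at $t$ on $[\mathbf J',\mathbf I]$. For $\mathbf J\subseteq\mathbf K\subseteq\mathbf I$, its body holds at $t$ in $\mathbf K\cup\mathbf J'$. The stream $\mathbf K$ is obtained from this one by deleting atoms in cells after $C$. By condition 4, no positive occurrence in the body refers to those cells, so the body holds in $\mathbf K$. Thus the rule fires on $[\mathbf J,\mathbf I]$, and $a\in J_t$. This proves the claim.

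Consequently, Definition 2.1 needs to be checked only for streams $\mathbf J\supseteq\mathbf D$ that differ from $\mathbf I$ in a single cell. For a cell at $t$, this involves only rules evaluated at $t$. Being an answer stream is therefore a conjunction of conditions, one for each $t$, on the time points within distance $\rho$ of $t$.

Now splice two answer streams at $i$ as in Definition 5.1, with $d=2\rho$. The conditions for $t\le i-\rho$ are inherited from the first stream, and the remaining ones from the second. ∎

Local programs already exhibit all possible behaviors.

**Proposition 5.5.** *For every specification $S$ there is a local program of the same rank, with window parameters at most 1.*

*Proof.* Take a complete deterministic automaton for $S$. The data letters are the singletons $\{a\}$ with $a\in A$. Introduce an atom $\theta$ for each pair of a transition and a tag in $\{0,1\}$. A *predecessor* of $\theta$ has the opposite tag and ends in the source state of $\theta$. Let $\mathrm{pre}(\theta)$ be the disjunction of its predecessors, or $\neg\top$ if there are none.

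The program contains the fact $@_1\mathit{first}\leftarrow\top$. For each $\theta$ that reads the data letter $a$, it contains the rule
$$\theta\leftarrow a,\ \sim\!\theta_1,\ldots,\sim\!\theta_l,$$
where $\theta_1,\ldots,\theta_l$ are all the other transition atoms. Finally, it contains the rules $\mathit{fail}\leftarrow\beta,\sim\!\mathit{fail}$ for the following formulas $\beta$:

1. $\mathit{first}\wedge\theta$, if $\theta$ has tag 0 or does not start in $q_0$;
2. $\theta\wedge\neg\mathit{first}\wedge\neg\boxplus_{[1,0]}\Diamond\,\mathrm{pre}(\theta)$, for every $\theta$;
3. $\boxplus_{[0,1]}\Box\theta$, if $\theta$ does not end in $F$.

The program is local: take $\lambda(\mathit{fail})=1$ and $\lambda=0$ elsewhere.

An answer stream satisfies $\Phi(\mathbf I,\mathbf I)=\mathbf I$. Hence $\mathit{fail}$ never holds, all formulas $\beta$ are false, and every time point carries exactly one transition atom, which matches the data. By 1 and 2, these atoms form a run from $q_0$ with alternating tags. So $\boxplus_{[0,1]}\Box\theta$ can hold only at the last time point, and 3 says that the run accepts.

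Conversely, every accepting run gives an answer stream. The data and $\mathit{first}$ are derived in the first iteration, the transition atoms in the second, and no rule for $\mathit{fail}$ fires.

Answers thus correspond bijectively to answer streams. Since the automaton is deterministic, the correspondence preserves the lengths of common prefixes, and hence rollback. By Theorem 4.6, it preserves the rank. ∎

**Theorem 5.6.** *Let $\mathcal P$ be a local program of rank $k$. On data streams of length $n$, the optimal worst-case recourse, and the optimal total time for keeping a current answer stream in an array, are both $\Theta(n^{1+1/k})$ if $k<\infty$, and both $O(n)$ if $k=\infty$. Every $k\in\{1,2,\ldots,\infty\}$ occurs.*

*Proof.* Recourse is at most rollback, so Theorem 4.6 gives the upper bounds. On its hard words, Proposition 5.4 and Lemma 5.2 show that every history has recourse at least $c\,n^{1+1/k}/d-n$. An algorithm that stores one time point per array entry must write at least that many entries. Finally, apply Proposition 5.5 to the specifications $S_k$ of Example 4.7, and to the specification that allows every answer. ∎

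## 6. Conclusion

We have classified the rollback needed to maintain constructive answer streams of propositional programs. Amortized over the stream, it is either bounded or of order $n^{1/k}$, where $k$ is the number of rounds in which the data can defeat every choice of anchors. The game yields both an optimal online engine and, for finite $k$, data on which no sequence of answers is asymptotically cheaper. For local programs, the same number determines the recourse and the time for explicit maintenance.

We have not classified recourse for programs that are not local, and there the two measures can differ. If an answer must repeat the last data letter at its first time point and is otherwise constant, then over two data letters the optimal rollback is quadratic while the recourse is linear. Also, Theorem 4.10 concerns automata, and our translation from programs passes through MSO, so the exact complexity of computing the rank from a program remains open. Programs with variables over unbounded data domains are outside the scope of our methods.
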